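# Ordering of dependence by the cross ratio function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The height of the cross ratio function (CRF) is usually read as a strength of dependence. We compare two absolutely continuous bivariate distributions with common margins and positive survival functions, when one has the larger CRF everywhere. Its joint distribution function can then be smaller than the other, but by at most a factor two, and this factor is sharp. When both CRFs are at least one, we characterize all uniform limits of such pairs of smooth copulas. In that case Kendall's tau and Spearman's rho retain at least one third of their value, which is again sharp. We also prove that a functional of the copula which is continuous for uniform convergence and nondecreasing in the CRF must be constant. For sufficiently regular copulas, the expected ordering does hold if the two CRFs are separated by a function that is nondecreasing in one of the time variables.

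**Keywords** Concordance order · Copula · Cross ratio function · Greedy matching · Kendall's tau · Total positivity

## 1 Introduction

Clayton (1978) proposed to describe the association between two event times $T_1$ and $T_2$ through a ratio of conditional hazard rates,

$$\theta(t_1,t_2)=\frac{\lambda(t_1\mid T_2=t_2)}{\lambda(t_1\mid T_2>t_2)}. \tag{1}$$

This cross ratio function equals one under independence. Oakes (1989) showed that $(\theta-1)/(\theta+1)$ is a local version of Kendall's $\tau$.

The whole surface (1) can be estimated. Nan et al. (2006) used piecewise constant models and Hu et al. (2011) used log-polynomial models. Abrams et al. (2020) introduced a smooth nonparametric estimator, and further Bernstein-based estimators appear in Abrams et al. (2024) and Sercik et al. (2026). In applications, such as the food expenditure analysis of Abrams et al. (2020), a higher surface is taken to mean stronger dependence. This raises a basic question. If two populations have the same margins and one has the higher surface everywhere, is it the more dependent of the two?

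The familiar special cases suggest that it is. The inequality $\theta\ge1$ implies positive quadrant dependence, and the Clayton family increases with its constant cross ratio (Nelsen 2006). For Archimedean copulas, $\theta$ is a function of the joint survival probability (Oakes 1989). The criterion of Genest and MacKay (1986) then says that ordering these univariate functions orders the copulas. Ordering properties of many parametric families are collected in Ansari and Rockel (2024). We have not found a comparison result for general cross ratio surfaces.

In this paper, we show that the answer is no, and we determine how badly the ordering can fail. We consider absolutely continuous distributions with common margins and positive survival functions, introduced in Sect. 2. In Sect. 3, we prove that raising the cross ratio leaves at least half of every probability $P(T_1\le t_1,T_2\le t_2)$. In Sect. 4, we show that this is sharp, and we characterize the limits of ordered pairs of smooth copulas with cross ratios at least one. Section 5 gives the sharp constant $1/3$ for Kendall's $\tau$ and Spearman's $\rho$ when the cross ratios are at least one. It also shows that no nonconstant continuous functional of the copula respects the order of the cross ratios. In Sect. 6, we give a shape condition that restores the ordering for regular copulas. Proofs are collected in the Appendix.

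## 2 The cross ratio in terms of the copula

All pairs $(T_1,T_2)$ have the same marginal distribution functions $F_1,F_2$, which vanish at zero and are continuous and strictly increasing on $[0,\infty)$. Put $S_i=1-F_i$. The joint distribution function is $F$ and the joint survival function is $S=C(S_1,S_2)$, with $C$ the survival copula. We write $\Pi=uv$, $M=\min(u,v)$ and $W=\max(u+v-1,0)$.

Let $\mathcal A$ be the class of absolutely continuous copulas that are positive on $(0,1]^2$. If $C\in\mathcal A$ has density $c$ and partial derivatives $C^{(1)},C^{(2)}$, definition (1) reads

$$C\,c=\theta\,C^{(1)}C^{(2)}\quad\text{a.e.} \tag{2}$$

Any finite measurable $\theta\ge0$ satisfying (2) may be used below. A tilde marks quantities that belong to a second copula $\tilde C$. We call a copula *smooth* if it is infinitely differentiable on $[0,1]^2$ with a positive density there.

Increasing transformations of the times do not affect (1), so we may choose the margins. With uniform margins, time coordinates $(s,t)$ and joint density $f$, Eq. (2) becomes

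$$Sf=\theta pq,\qquad p=1-\int_0^t f\,dt',\qquad q=1-\int_0^s f\,ds'. \tag{3}$$

With unit exponential margins and coordinates $(x,y)$, put $D=x+y+\ln S$. Using subscripts for derivatives, $a=1-D_x\ge0$ and $b=1-D_y\ge0$ are the hazard rates of $T_1$ given $T_2>y$ and of $T_2$ given $T_1>x$. Differentiation gives

$$g:=D_{xy}=(\theta-1)ab,\qquad a=1-\int_0^y g\,dy',\qquad b=1-\int_0^x g\,dx'. \tag{4}$$

A measure $\mu$ on $[0,\infty)^2$ is *substochastic* if both its margins are bounded by Lebesgue measure. Let $D_\mu(x,y)=\mu([0,x]\times[0,y])$ and

$$C_\mu(u,v)=uv\exp\{D_\mu(-\ln u,-\ln v)\}. \tag{5}$$

The functions (5) are exactly the totally positive (TP$_2$) copulas, that is, the copulas with a supermodular logarithm. This is the exponent measure representation of Balkema and Resnick (1977). Indeed, $\mu$ is substochastic precisely when $x+y-D_\mu$ is nondecreasing in each variable, and $\exp(D_\mu-x-y)$ is then 2-increasing. If $\theta\ge1$, then $C=C_\mu$, where $\mu$ has density $g$.

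## 3 Lower bounds for the joint distribution

**Theorem 1** *Let $C,\tilde C\in\mathcal A$ and assume that $\theta\le\tilde\theta$ a.e.*

*(a) For all $(t_1,t_2)$,*
$$\tilde F(t_1,t_2)\ge\tfrac12F(t_1,t_2).$$

*(b) If also $\theta\ge1$ a.e., then $\tilde C\ge(C\,\Pi)^{1/2}$, that is,*
$$\ln\frac{\tilde S(t_1,t_2)}{S_1(t_1)S_2(t_2)}\ge\frac12\ln\frac{S(t_1,t_2)}{S_1(t_1)S_2(t_2)}.$$

The proof shows that the bounds at $(t_1,t_2)$ need the assumptions on the cross ratios only on $[0,t_1]\times[0,t_2]$.

## 4 Discussion on Theorem 1

We give an explicit reversal of the expected order (Sect. 4.1), show that the bounds are sharp (Sect. 4.2) and explain the factor two (Sect. 4.3).

### 4.1 An explicit reversal

Cut the time quadrant at the two medians. Let $\theta=2$ where exactly one time exceeds its median, and $\theta=1$ elsewhere. Let $\tilde\theta$ be the same function, raised to 2 where neither time exceeds its median.

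The first copula equals $uv$ on $[\frac12,1]^2$. It equals $(1/u+2/v-2)^{-1}$ for $u\le\frac12\le v$, and symmetrically for $v\le\frac12\le u$. The second equals $(1/u+1/v-1)^{-1}$ for $\max(u,v)\ge\frac12$. On $[0,\frac12]^2$,

$$C(u,v)=\frac{4uv}{(1+2u)(1+2v)},\qquad \tilde C(u,v)=\frac{3uv}{(1+u)(1+v)}.$$

The probability that both times exceed their 90% quantiles therefore falls from $1/36\approx0.0278$ to $3/121\approx0.0248$. Further in the tail, $\tilde C/C$ tends to $3/4$.

### 4.2 Sharpness

Call a pair of copulas $(A,B)$ a *limit pair* if there are smooth copulas $C_n\to A$ and $\tilde C_n\to B$, uniformly, with $\theta_n\le\tilde\theta_n$ on $(0,1)^2$. Call it a *positive limit pair* if in addition $\theta_n\ge1$.

**Theorem 2**

*(a) For any two copulas $A$ and $B$, the pair $(A,\frac12A+\frac12B)$ is a limit pair.*

*(b) A pair of copulas $(A,B)$ is a positive limit pair if and only if $B$ is TP$_2$ and*
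$$A=A_1A_2/\Pi$$
*for TP$_2$ copulas $A_1,A_2$ such that $B/A_1$ is nonincreasing in $u$ and $B/A_2$ is nonincreasing in $v$.*

*(c) For any two TP$_2$ copulas $A$ and $B$, the pair $(A,(AB)^{1/2})$ is a positive limit pair.*

Take $B=W$ in (a). The limit then has $\tilde F=F/2$ at every point with $F_1+F_2\le1$. Take $B=\Pi$ in (c). The limit then attains the bound of Theorem 1(b) at all points simultaneously. So both bounds are sharp, near every copula and near every TP$_2$ copula respectively.

### 4.3 Origin of the factor two

Think of (4) as a matching process. Vertical lines move upward, horizontal lines move to the right, and two unmatched lines are paired at rate $\theta-1$ where they cross. Then $a$ and $b$ are the unmatched fractions and $D$ counts the pairs. One additional early pair uses up two lines, and can thereby prevent two later pairs.

This is the classical reason why greedy matching achieves half of the optimum (Korte and Hausmann 1978; Karp et al. 1990). Differential equations for greedy matching on random graphs appear in Mastin and Jaillet (2013). Our proofs carry the combinatorial idea over to cross ratios.

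## 5 Global measures of dependence

**Theorem 3** *Let $C,\tilde C\in\mathcal A$ and assume that $1\le\theta\le\tilde\theta$ a.e. Then*
$$\tau(\tilde C)\ge\tfrac13\tau(C)\qquad\text{and}\qquad\rho(\tilde C)\ge\tfrac13\rho(C).$$
*Neither constant can be increased, even for smooth copulas.*

*Remark 1* By Theorem 2(c) with $A=M$ and $B=\Pi$, Kendall's $\tau$ can fall from almost 1 to almost $1/3$ while the local $\tau$ is nonnegative and decreases nowhere. Without the condition $\theta\ge1$, it can fall from almost 1 to almost 0: take $A=M$ and $B=W$ in Theorem 2(a). The global $\tau$ is an average of the local one, but the averaging weights change with the copula.

One might hope that another global measure agrees better with the cross ratio. No continuous one does.

**Theorem 4** *Let $\kappa$ be a real function on the set of copulas, continuous for uniform convergence.*

*(a) If $\kappa(C)\le\kappa(\tilde C)$ for all smooth copulas with $\theta\le\tilde\theta$, then $\kappa$ is constant.*

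*(b) If this inequality is required only when $1\le\theta\le\tilde\theta$, then $\kappa$ is constant on the TP$_2$ copulas. In particular, $\kappa(M)=\kappa(\Pi)$.*

*Remark 2* Every measure of concordance in the sense of Scarsini (1984) is continuous and distinguishes $M$ from $\Pi$. Each of them therefore reverses some pair of smooth copulas with $1\le\theta\le\tilde\theta$.

## 6 A condition that preserves the order

Call $\theta_0:(0,\infty)^2\to[0,\infty)$ a *ridge function* if, for every $(t_1,t_2)$, at least one of the following holds:

- $\theta_0(t_1,\cdot)$ is nondecreasing on $(0,t_2]$;
- $\theta_0(\cdot,t_2)$ is nondecreasing on $(0,t_1]$.

Any nonnegative function that is nondecreasing in one variable qualifies, whatever its behavior in the other. This includes all nonnegative functions of a single time. Nonnegative nonincreasing functions of $|t_1-t_2|$ qualify too.

Call a copula *regular* if it has a continuous positive density on $(0,1)^2$, and $C^{(1)}$ and $C^{(2)}$ are continuous on $(0,1)\times(0,1]$ and $(0,1]\times(0,1)$, respectively.

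**Theorem 5** *Let $C$ and $\tilde C$ be regular. If $\theta\le\theta_0\le\tilde\theta$ everywhere for some ridge function $\theta_0$, then $C\le\tilde C$.*

*Remark 3* A direct calculation shows the role of the ridge condition in piecewise constant models. Use exponential margins, cut the quadrant at $(x_1,y_1)$, and let $\theta=1+k_{ij}$ with $k_{ij}>0$. Here $i=2$ means $x>x_1$ and $j=2$ means $y>y_1$. This is a ridge function if and only if $k_{22}\ge\min(k_{12},k_{21})$.

On each rectangle, $S^{-k_{ij}}$ is a function of $x$ plus a function of $y$ (Clayton 1978). For $x>x_1$ and $y>y_1$, let $\Lambda_{11},\Lambda_{21},\Lambda_{12}$ be the values of $-\ln S$ at $(x_1,y_1),(x,y_1),(x_1,y)$. By the chain rule, the derivative of $S(x,y)$ with respect to $S(x_1,y_1)$ has the sign of

$$e^{-(k_{21}-k_{22})(\Lambda_{21}-\Lambda_{11})}+e^{-(k_{12}-k_{22})(\Lambda_{12}-\Lambda_{11})}-1 .$$

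Under the ridge condition, this is always positive. Otherwise it is negative for large $x$ and $y$, and raising $k_{11}$ lowers the joint survival probability there.

## 7 Discussion

A uniformly higher cross ratio surface does not establish stronger global dependence. This matters when a nonparametric estimate of $\theta$ is used to draw conclusions about joint probabilities. The distribution belonging to a lower envelope for $\theta$ need not give a lower bound for joint survival. Theorem 1 supplies a valid bound. For regular copulas, Theorem 5 shows that no correction is needed if the envelope is a ridge function. Of the three surfaces simulated by Abrams et al. (2020), the Clayton surface is a ridge function. The Gumbel and Frank surfaces decrease strictly in both times and are not.

Two questions remain open. Theorem 2(a) gives a large family of limit pairs, but a full characterization is obtained only for $\theta\ge1$. Also, we do not know the weakest shape condition under which the conclusion of Theorem 5 holds for all margins.

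## Appendix: Proofs of Theorems 1–5

For substochastic measures, say that $\tilde\mu$ *covers* $\mu$ if $\mu=\mu_1+\mu_2$ for measures $\mu_1,\mu_2$ satisfying

$$\mu_1(I\times[0,y])\le\tilde\mu(I\times[0,y]),\qquad \mu_2([0,x]\times I)\le\tilde\mu([0,x]\times I) \tag{6}$$

for all intervals $I$ and all $x,y$. By (5), the condition in Theorem 2(b) says exactly that $A=C_\mu$, $B=C_{\tilde\mu}$ and $\tilde\mu$ covers $\mu$, with $A_l=C_{\mu_l}$.

### Proof of Theorem 1

(a) Use (3). Let $H_1=\{p>\tilde p\}$ and $H_2=\{q>\tilde q\}$, and let $H_0$ be the complement of $H_1\cup H_2$. For almost every $s$, the function $p-\tilde p$ is absolutely continuous in $t$, vanishes at $t=0$ and has derivative $\tilde f-f$. The chain rule for its positive part, and the same argument for $q$, give

$$\int_0^t(\tilde f-f)1_{H_1}\,dt'=(p-\tilde p)_+\ge0,\qquad \int_0^s(\tilde f-f)1_{H_2}\,ds'=(q-\tilde q)_+\ge0. \tag{7}$$

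On $H_0$ we have $Sf=\theta pq\le\tilde\theta\tilde p\tilde q=\tilde S\tilde f$ a.e.

Suppose that $F(z)>2\tilde F(z)$ at some point $z$, and let $R$ be the rectangle with corners $0$ and $z$. The margins agree, so on $R$

$$\tilde S-S=\tilde F-F\le\tilde F(z)<F(z)-\tilde F(z)=S(z)-\tilde S(z)\le S.$$

Hence $\tilde S\le2S$ on $R$, and $f\le2\tilde f$ a.e. on $H_0\cap R$. Together with (7), this gives

$$F(z)\le\iint_R f\,(1_{H_1}+1_{H_2}+1_{H_0})\le\iint_R\tilde f\,(1_{H_1}+1_{H_2}+2\cdot1_{H_0})\le2\tilde F(z),$$

a contradiction.

(b) Use (4), and now let $H_1=\{a>\tilde a\}$ and $H_2=\{b>\tilde b\}$, with $H_0$ the complement of their union. Relation (7) holds with $g,a,b$ in place of $f,p,q$. Moreover, $g,\tilde g\ge0$, and $g\le\tilde g$ on $H_0$. Put

$$g_1=g\,1_{H_0\cup H_1},\qquad g_2=g\,1_{H_2\setminus H_1}.$$

Then $g=g_1+g_2$. For almost every $x$ we have $\int_0^yg_1\,dy'\le\int_0^y\tilde g\,dy'$, and for almost every $y$ we have $\int_0^xg_2\,dx'\le\int_0^x\tilde g\,dx'$. So the measure with density $\tilde g$ covers the measure with density $g$. In particular, $D\le2\tilde D$. ∎

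### Two lemmas

The first lemma is a classical Goursat problem. We include the short argument for completeness.

**Lemma 1** *Let $k\ge0$ be bounded and $C^\infty$ on $[0,\infty)^2$. There are $C^\infty$ functions $a,b$ with values in $(0,1]$ such that*
$$a_y=b_x=-kab,\qquad a(x,0)=b(0,y)=1.$$
*The measure with density $kab$ is substochastic. Its distribution function $D[k]$ has partial derivatives $1-a$ and $1-b$.*

*Proof* Consider the map
$$(a,b)\mapsto\Big(\exp\Big\{-\int_0^ykb\,dy'\Big\},\ \exp\Big\{-\int_0^xka\,dx'\Big\}\Big)$$
on pairs of continuous $[0,1]$-valued functions. It is a contraction for the supremum distance with weight $e^{-L(x+y)}$, if $L>\sup k$. Its fixed point is positive and solves the equations.

Differentiating under the integral gives $a_x=-a\int_0^y(k_xb-k^2ab)\,dy'$, and similarly for $b_y$. Thus $a,b\in C^j$ implies $a,b\in C^{j+1}$. The last two claims follow from $\int_0^ykab\,dy'=1-a$ and $\int_0^xkab\,dx'=1-b$. ∎

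Let $\phi\ge0$ be a function on $[0,r]^2$. A sequence $k_N$ of functions as in Lemma 1 *follows* $\phi$ if, within $[0,r]^2$, it tends to infinity pointwise on $\{\phi>0\}$ and to zero uniformly on $\{\phi=0\}$.

**Lemma 2** *Let $\tilde\mu$ cover $\mu$, and let $r,\varepsilon>0$. There are $C^\infty$ functions $0\le\phi\le\tilde\phi$, vanishing outside $[0,r]^2$, with the following property. If $k_N$ follows $\phi$ and $\tilde k_N$ follows $\tilde\phi$, then for all large $N$*
$$|D[k_N]-D_\mu|<\varepsilon\quad\text{and}\quad|D[\tilde k_N]-D_{\tilde\mu}|<\varepsilon\qquad\text{on }[0,r]^2.$$

*Proof* Divide $[0,r]^2$ into $m^2$ equal blocks $R_{IJ}$. Divide each block into $n^2$ open cells of side $h=r/(mn)$. Cell $Q_{ij}$ lies in column $i$ and row $j$. The $n$ columns, or $n$ rows, that meet a given block form a *strip*.

For each cell, fix a nonnegative $C^\infty$ function that is positive exactly on that cell. For a set $G$ of cells, let $\phi_G$ be the sum of the functions of its cells.

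*Step 1: the limit for a fixed set of cells.* Let $k_N$ follow $\phi_G$, and let $a_N,b_N$ be given by Lemma 1. Put
$$z^N_{ij}=h^{-1}\iint_{Q_{ij}}k_Na_Nb_N\in[0,1].$$
For cells outside $G$, we have $z^N_{ij}\to0$.

For a cell in $G$, put $\alpha_N(x)=a_N(x,jh)$ and $\beta_N(y)=b_N(ih,y)$. By monotonicity, $a_N\ge\alpha_N$ and $b_N\ge\beta_N$ on the cell. Hence, for every $K>0$,
$$\iint_{Q_{ij}}\alpha_N\beta_N\le \frac hK+\operatorname{area}\big(Q_{ij}\cap\{k_N<K\}\big).$$
The left side therefore tends to zero. It equals
$$h^2\Big(1-\sum_{j'\le j}z^N_{ij'}\Big)\Big(1-\sum_{i'\le i}z^N_{i'j}\Big),$$
and both factors are nonnegative. So every limit point $z$ of $z^N$ satisfies

$$z_{ij}=1\{Q_{ij}\in G\}\,\min\Big(1-\sum_{j'<j}z_{ij'},\ 1-\sum_{i'<i}z_{i'j}\Big). \tag{8}$$

By induction on $i+j$, recursion (8) has a unique solution, and $z^N$ converges to it.

*Step 2: two matchings.* A *matching* is a set of cells with at most one cell in each row and each column. With $\mu_1,\mu_2$ as in (6), put
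$$\tilde n_{IJ}=\lfloor\tilde\mu(R_{IJ})/h\rfloor,\qquad n^l_{IJ}=\big(\lfloor\mu_l(R_{IJ})/h\rfloor-m\big)_+,\quad l=1,2.$$
The row and column sums of $\tilde n$ and of $n^1+n^2$ are at most $n$, because $\tilde\mu$ and $\mu$ are substochastic. Rounding $\tilde\mu/h$ loses at most $m$ in any strip, so (6) gives

$$\sum_{J'\le J}n^1_{IJ'}\le\sum_{J'\le J}\tilde n_{IJ'},\qquad\sum_{I'\le I}n^2_{I'J}\le\sum_{I'\le I}\tilde n_{I'J}. \tag{9}$$

Choose a matching $\tilde{\mathcal M}$ with $\tilde n_{IJ}$ cells in each block $R_{IJ}$. We now place $n^l_{IJ}$ tokens of type $l$ in $R_{IJ}$, as follows.

By (9), each type 1 token can be given a partner in $\tilde{\mathcal M}$ lying in a block $R_{IJ'}$ with $J'\le J$, different type 1 tokens having different partners. Assign the token to the column of its partner. In the same way, give the type 2 tokens distinct partners in blocks $R_{I'J}$ with $I'\le I$, and assign each to the row of its partner.

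No strip has more than $n$ tokens. We can therefore give the type 1 tokens distinct rows, in their own strips, that are not used by type 2 tokens. Likewise, we give the type 2 tokens distinct columns not used by type 1 tokens. The tokens now occupy a matching $\mathcal M$.

It remains to arrange that no token precedes its partner. For each type 1 token, draw an arrow from the row of its partner to its own row. Every row has at most one incoming and one outgoing arrow, so the arrows form disjoint paths and cycles. No arrow leads to a lower strip, so each cycle stays within one strip.

On each cycle, move every token onto its partner. This only permutes the rows used by these tokens. The remaining arrows form paths, so the rows can be permuted within each strip to make all these arrows point upward. We apply this permutation to both matchings. Next, treat the columns and the type 2 tokens in the same way, which changes no row.

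The block counts are unchanged, and both sets are still matchings. Every cell of $\mathcal M\setminus\tilde{\mathcal M}$ now has a cell of $\tilde{\mathcal M}$ below it in its column, or to the left of it in its row.

*Step 3: conclusion.* Take $\phi=\phi_{\mathcal M}$ and $\tilde\phi=\phi_{\mathcal M\cup\tilde{\mathcal M}}$. For $G=\mathcal M$, the indicator of $\mathcal M$ solves (8). For $G=\mathcal M\cup\tilde{\mathcal M}$, the indicator of $\tilde{\mathcal M}$ solves (8), by the last property in Step 2.

The limiting masses of $R_{IJ}$ are thus $h(n^1_{IJ}+n^2_{IJ})$ and $h\tilde n_{IJ}$. They differ from $\mu(R_{IJ})$ and $\tilde\mu(R_{IJ})$ by at most $2(m+1)h$. All distribution functions involved are nondecreasing and 1-Lipschitz in each variable. The upper limit of each uniform error is therefore at most
$$2r/m+2m(m+1)r/n.$$
Choose first $m$ and then $n$ large. ∎

### Proof of Theorem 2

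We use the following observation, which is checked by differentiation. Let $D$ be $C^\infty$ on $[0,\infty)^2$ and zero on the axes, with $D(x,y)=D(x\wedge R,y\wedge R)$ for some $R$. Suppose that $a=1-D_x$, $b=1-D_y$ and $ab+D_{xy}$ are positive. Then $uv\exp\{D(-\ln u,-\ln v)\}$ is a smooth copula. Its density is $(ab+D_{xy})e^D$ and its cross ratio is $1+D_{xy}/(ab)$.

(b) The proof of Theorem 1(b) shows that every pair $(C_n,\tilde C_n)$ with $1\le\theta_n\le\tilde\theta_n$ satisfies the stated condition, with factors $A_{1n},A_{2n}$. The set of copulas is compact, so these factors converge along a subsequence. TP$_2$ copulas form a closed set and are bounded below by $\Pi$. The factorization and the monotonicity of the ratios therefore pass to the limit.

Conversely, let $A=C_\mu$ and $B=C_{\tilde\mu}$, where $\tilde\mu$ covers $\mu$. Apply Lemma 2 with $k_N=N\phi$ and $\tilde k_N=N\tilde\phi$. By the observation, $D[k_N]$ and $D[\tilde k_N]$ define smooth copulas with cross ratios
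$$1\le1+N\phi\le1+N\tilde\phi.$$
For large $N$, they are within $e^\varepsilon-1$ of $A$ and $B$ on $[e^{-r},1]^2$. Elsewhere, every copula is at most $e^{-r}$. Let $r\to\infty$ and $\varepsilon\to0$.

(c) If $A=C_\mu$ and $B=C_\nu$, then $(AB)^{1/2}=C_{(\mu+\nu)/2}$. The measure $(\mu+\nu)/2$ covers $\mu$, with $\mu_1=\mu_2=\mu/2$. Apply (b).

(a) The set of limit pairs is closed. After mixing $A$ and $B$ with a small multiple of $\Pi$, we may assume that both are positive on $(0,1]^2$. Put $\tilde A=(A+B)/2$. Let $\mu$ and $\tilde\mu$ be the distributions with uniform margins and survival copulas $A$ and $\tilde A$. Since $\mu/2\le\tilde\mu$, the measure $\tilde\mu$ covers $\mu$.

Fix $r\in(0,1)$ and put $\eta=\frac14\min\{A(1-r,1-r),\tilde A(1-r,1-r)\}$, so that $r+\eta<1$. Take $\phi,\tilde\phi$ from Lemma 2, with $\varepsilon<\eta$. Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, equal to 0 on $[0,r]^2$ and to 1 outside $[0,r+\eta/2)^2$. The sequences
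$$k_N=N^{-1}+N\phi,\qquad\tilde k_N=\eta^{-1}(N^{-1}+N\tilde\phi+\chi)$$
follow $\phi$ and $\tilde\phi$. For a large fixed $N$, define on $[0,r+\eta]^2$
$$S=1-s-t+D[k_N](s,t),\qquad\tilde S=1-s-t+D[\tilde k_N](s,t).$$

On $[0,r]^2$, these functions are within $\varepsilon$ of $A(1-s,1-t)$ and $\tilde A(1-s,1-t)$. In particular, both exceed $3\eta$ at $(r,r)$. Their first partial derivatives lie in $[-1,0)$, so $\eta\le S,\tilde S\le1$ on $[0,r+\eta]^2$. By Lemma 1 and (3), their cross ratios are $\theta=k_NS$ and $\tilde\theta=\tilde k_N\tilde S$. Hence

$$0<\theta\le k_N\le\eta\tilde k_N\le\tilde\theta\ \text{ on }[0,r+\eta]^2,\qquad \theta\le1\le\tilde\theta\ \text{ where }\max(s,t)\ge r+\eta/2. \tag{10}$$

We now extend $S$ and $\tilde S$ to smooth copulas without losing the order. Pass to the scale $x=-\ln(1-s)$, $y=-\ln(1-t)$. Let $x_1<x_2$ correspond to $r+\eta/2$ and $r+\eta$. On $[0,x_2]^2$, the function $D=x+y+\ln S$ satisfies (4) with $a,b>0$.

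Choose a $C^\infty$ function $\sigma:[0,\infty)\to[0,x_2]$ that is the identity on $[0,x_1]$, is eventually constant, and has $0\le\sigma'\le1$. Put $D^*(x,y)=D(\sigma(x),\sigma(y))$. With $a,b,\theta$ evaluated at $(\sigma(x),\sigma(y))$,
$$a^*=1-\sigma'(x)+\sigma'(x)a>0,\qquad b^*=1-\sigma'(y)+\sigma'(y)b>0,$$
and
$$\theta^*:=1+\frac{D^*_{xy}}{a^*b^*}=1+\frac{\sigma'(x)a}{a^*}\,\frac{\sigma'(y)b}{b^*}\,(\theta-1).$$
Thus $\theta^*$ lies between 1 and $\theta$, and is positive. By the observation, $D^*$ defines a smooth copula. Treat $\tilde S$ in the same way.

On $[0,x_1]^2$ the cross ratios are unchanged. Elsewhere, (10) gives $\theta^*\le1\le\tilde\theta^*$. So $\theta^*\le\tilde\theta^*$ everywhere. The two copulas are within $\max(\varepsilon,1-r)$ of $A$ and $\tilde A$. Let $r\to1$ and $\varepsilon\to0$. ∎

### Proof of Theorem 3

For any copula,
$$\tau=1-4\iint C^{(1)}C^{(2)},\qquad\rho=12\iint(C-\Pi).$$
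Both functionals are continuous and nondecreasing for the pointwise order (Nelsen 2006, Sect. 5.1).

Write $C=C_\mu$, $D=D_\mu$ and $E=e^D\ge1$. Let $\tau_\gamma,\rho_\gamma$ be the values for $C_{\gamma\mu}$, with $\gamma\in\{\frac12,1\}$. By Theorem 1(b), it suffices to show that $3\tau_{1/2}\ge\tau_1$ and $3\rho_{1/2}\ge\rho_1$.

Put $\langle w\rangle=4\iint e^{-2x-2y}w\,dx\,dy$. We have $0\le D_x,D_y\le1$ a.e. and $D\le\min(x,y)$. If $\psi(D)$ is a polynomial in $E^{1/2}$ of degree at most four, integration by parts gives

$$\langle\psi'(D)D_x\rangle=\langle\psi'(D)D_y\rangle=2\langle\psi(D)-\psi(0)\rangle. \tag{11}$$

A change of variables, followed by (11), yields
$$\tau_\gamma=1-\langle E^{2\gamma}(1-\gamma D_x)(1-\gamma D_y)\rangle=\langle E^{2\gamma}-1-\gamma^2E^{2\gamma}D_xD_y\rangle .$$
Taking $\psi=(E-1)^2/2$ in (11) gives $\langle(E^2-E)(1-D_x-D_y)\rangle=\langle3E-E^2-2\rangle$. Therefore
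$$\begin{aligned}3\tau_{1/2}-\tau_1&=\big\langle3E-E^2-2+(E^2-\tfrac34E)D_xD_y\big\rangle\\&=\big\langle(E^2-E)(1-D_x)(1-D_y)+\tfrac14ED_xD_y\big\rangle\ge0.\end{aligned}$$

Next, $\rho_\gamma=3\langle E^\gamma-1\rangle$. Taking $\psi=(E^{1/2}-1)^2$ in (11) gives
$$3\rho_{1/2}-\rho_1=3\langle3E^{1/2}-E-2\rangle=3\langle(E-E^{1/2})(1-D_x)\rangle\ge0.$$

For sharpness, Theorem 2(c) shows that $(C_\mu,C_{\mu/2})$ is a positive limit pair for every substochastic $\mu$. For $C_\mu=M$ we have $D=\min(x,y)$, so $\tau_1=1$ and $\tau_{1/2}=1/3$.

For $\rho$, let $\mu$ be the image of Lebesgue measure on $[0,L]$ under $x\mapsto(x,L-x)$. Then $D=(x\wedge L+y\wedge L-L)_+$, and
$$\langle1\{D>d\}\rangle=e^{-2L-2d}(1+2L-2d),\qquad0\le d<L.$$
It follows that, as $L\to\infty$,
$$\rho_\gamma=3\gamma\int_0^Le^{\gamma\xi}\langle1\{D>\xi\}\rangle\,d\xi\sim6Le^{-2L}\frac{\gamma}{2-\gamma}.$$
Hence $\rho_{1/2}/\rho_1\to1/3$. ∎

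### Proof of Theorem 4

(a) By continuity, $\kappa(A)\le\kappa(B)$ for every limit pair $(A,B)$. Given any two copulas $A$ and $B$, put $A_n=2^{-n}A+(1-2^{-n})B$. By Theorem 2(a), each $(A_n,A_{n+1})$ is a limit pair. Since $A_0=A$ and $A_n\to B$, we obtain $\kappa(A)\le\kappa(B)$. Exchanging $A$ and $B$ gives equality.

(b) For TP$_2$ copulas $A$ and $B$, argue in the same way with $A_n=A^{2^{-n}}B^{1-2^{-n}}$ and Theorem 2(c). ∎

### Proof of Theorem 5

Use exponential margins, which preserves the ridge condition. Put $Z=\ln(\tilde S/S)$. This function is locally Lipschitz and vanishes on the axes. Off the axes, $Z_x=a-\tilde a$ and $Z_y=b-\tilde b$.

Suppose that $Z$ takes a negative value on $[0,R]^2$. There, $\tilde a$ and $\tilde b$ are at most $1/\tilde S(R,R)$. Fix $L>1/\tilde S(R,R)$, and let $(x,y)$ minimize $Ze^{-L(x+y)}$ over $[0,R]^2$. Then $x,y>0$ and $Z(x,y)<0$. For $x'\le x$ and $y'\le y$,

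$$Z(x',y')\ge Z(x,y)e^{-L(x-x'+y-y')}\ge Z(x,y). \tag{12}$$

By symmetry, we may assume that $\theta_0(x,\cdot)$ is nondecreasing on $(0,y]$. Minimality gives $Z_x\le LZ$ at $(x,y)$.

Let $p=C^{(1)}(e^{-x},e^{-y})=e^xSa$. By regularity and (2), we have $p>0$, $p(x,0)=1$ and $\partial_y\ln p=-\theta b$. The same holds for $\tilde p$. Using $\theta\le\theta_0\le\tilde\theta$ and then the second mean value theorem for integrals, we obtain, for some $\xi\in[0,y]$,
$$\ln\frac{p}{\tilde p}=\int_0^y(\tilde\theta\tilde b-\theta b)\,dy'\ge-\int_0^y\theta_0Z_y\,dy'=\theta_0(x,y)\,[Z(x,\xi)-Z(x,y)].$$

The right side is nonnegative by (12). Hence $a\ge\tilde a\,e^{Z}$ at $(x,y)$, and
$$Z_x\ge\tilde a(e^Z-1)\ge\tilde aZ>LZ.$$
This contradicts $Z_x\le LZ$. So $Z\ge0$ everywhere. ∎
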